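# A Short Proof of the Error Bound for ADABOOST-RΔ

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the bound of Bertoni, Campadelli and Parodi on the training error of ADABOOST-RΔ at tolerance 2Δ, for weak errors at most 1/2. It consists of one identity and a comparison of two products. No reduction to classification, majority argument or exponential loss is needed.

## 1 Introduction

A boosting algorithm trains a sequence of weak hypotheses, shifting weight towards the examples on which they fail, and lets them vote. For the classification algorithm ADABOOST, Freund and Schapire [2] bounded the training error by $2^T\prod_t\sqrt{\epsilon_t(1-\epsilon_t)}$, where $\epsilon_1,\dots,\epsilon_T$ are the errors of the weak hypotheses. Bertoni, Campadelli and Parodi [1] obtained the same bound for their regression algorithm ADABOOST-RΔ when all $\epsilon_t<1/2$. There the weak hypotheses are judged at tolerance $\Delta$ and the final one at tolerance $2\Delta$.

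The proof in [1] simulates the algorithm by ADABOOST, shows that two weighted majorities must meet, and then invokes the theorem of [2]. The simulation can be avoided with the exponential-loss analysis of Schapire and Singer [3]. Kégl [4] and, more recently, Qian and Ge [5] follow this scheme for regression algorithms that output a median. Adapted to ADABOOST-RΔ, it gives the simplest earlier proof that we know. It still needs a lemma on majorities, followed by an estimate of the exponential loss.

In this note we compare the true label directly with the predicted one. The initial weight of an example is $2^T$ times its final probability times a product of factors $\epsilon_t$ or $1-\epsilon_t$. The prediction has a product of the same kind, which is at least as large. If the two labels are far apart, the geometric mean of the two products is at most $\prod_t\sqrt{\epsilon_t(1-\epsilon_t)}$, and the bound follows.

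The ingredients have earlier sources. Comparing initial and final weights, and reading the vote as a likelihood, go back to [2]. Oza and Russell [6] write the update as a division by $2\epsilon_t$ or $2(1-\epsilon_t)$. Edakunni, Brown and Kovacs [7] use products of the factors $\epsilon_t$ and $1-\epsilon_t$ to derive variants of ADABOOST. Bounding the smaller of two likelihoods by their geometric mean is the idea of the Bhattacharyya bound [8], and our use of the triangle inequality comes from [1]. Only their combination into the proof of Section 3 is offered as new.

## 2 Preliminary definitions and results

Fix a set $X$, a norm $\|\cdot\|$ on $\mathbb R^m$ and a number $\Delta>0$, and let $Y=[0,1]^m$. Let $S=\langle(x_1,y_1),\dots,(x_N,y_N)\rangle$ be a sample from $X\times Y$. We say that $h:X\to Y$ *hits* example $i$ if $\|h(x_i)-y_i\|<\Delta$, and that it *misses* it otherwise. Logarithms are natural.

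**Algorithm ADABOOST-RΔ** [1]

**Input:** the sample $S$, a distribution $D$ on $\{1,\dots,N\}$, a learning algorithm $\mathcal A$, an integer $T$, the tolerance $\Delta$.

**Initialize** $w_i^{(1)}=D(i)$ for every $i$.

**Do for** $t=1,\dots,T$:

1. Normalize the weights: $p_i^{(t)}=w_i^{(t)}/\sum_j w_j^{(t)}$.
2. Run $\mathcal A$ on examples drawn according to $p^{(t)}$, obtaining $h_t:X\to Y$.
3. Let $\epsilon_t$ be the $p^{(t)}$-probability of the examples missed by $h_t$. If $\epsilon_t>1/2$, put $T=t-1$ and leave the loop.
4. Put $\beta_t=\epsilon_t/(1-\epsilon_t)$ and $\alpha_t=\log(1/\beta_t)$.
5. Put $w_i^{(t+1)}=\beta_t w_i^{(t)}$ if $h_t$ hits $i$, and $w_i^{(t+1)}=w_i^{(t)}$ otherwise.

**Output** $h_f$, where $h_f(x)$ is any $y\in Y$ that maximizes the vote
$$V_x(y)=\sum_{t:\ \|h_t(x)-y\|\le\Delta}\alpha_t .$$

The maximum exists because $V_x$ takes finitely many values. The strict inequality in the definition of a hit and the weak one in the vote both come from the threshold function of [1], which equals 1 at 0. We write $p^{(T+1)}$ for the normalization of $w^{(T+1)}$.

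As written, the algorithm requires $\epsilon_t>0$, since otherwise $\alpha_t$ is infinite and all the weights vanish. We assume this, and treat the degenerate case in Remark 1.

The main result of [1], Theorem 2 there, is the following. We state it only for reference.

**Theorem 1 (Bertoni–Campadelli–Parodi).** *If $0<\epsilon_t<1/2$ for $t=1,\dots,T$, then*
$$\sum_{\|h_f(x_i)-y_i\|>2\Delta}D(i)\ \le\ 2^T\prod_{t=1}^T\sqrt{\epsilon_t(1-\epsilon_t)} .$$

## 3 The bound on the error

We prove a statement about each single example. Summing it over those examples, and using $\sum_i p_i^{(T+1)}=1$, gives Theorem 1, even with $\ge2\Delta$ in place of $>2\Delta$.

**Theorem 2.** *Suppose that $0<\epsilon_t\le1/2$ for $t=1,\dots,T$. Then every example $i$ with $\|h_f(x_i)-y_i\|\ge2\Delta$ satisfies*
$$D(i)\ \le\ p_i^{(T+1)}\cdot 2^T\prod_{t=1}^T\sqrt{\epsilon_t(1-\epsilon_t)} .$$

*Proof.* Fix such an $i$ and put
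$$a_t=\begin{cases}1-\epsilon_t&\text{if }\|h_t(x_i)-y_i\|<\Delta,\\ \epsilon_t&\text{otherwise,}\end{cases}
\qquad
b_t=\begin{cases}1-\epsilon_t&\text{if }\|h_t(x_i)-h_f(x_i)\|\le\Delta,\\ \epsilon_t&\text{otherwise.}\end{cases}$$

Step 5 multiplies the total weight by $\epsilon_t+\beta_t(1-\epsilon_t)=2\epsilon_t$, and the weight of example $i$ by $\epsilon_t/a_t$. Hence
$$p_i^{(t)}=2a_t\,p_i^{(t+1)}. \tag{1}$$

Since $\alpha_t\ge0$ and $h_f(x_i)$ maximizes the vote, we have $\sum_t\log(a_t/\epsilon_t)\le V_{x_i}(y_i)\le V_{x_i}(h_f(x_i))=\sum_t\log(b_t/\epsilon_t)$. Hence
$$\prod_t a_t\le\prod_t b_t. \tag{2}$$

By the triangle inequality, the first cases in the definitions of $a_t$ and $b_t$ cannot both occur. So one of the two numbers is $\epsilon_t$ and the other is at most $1-\epsilon_t$. Hence
$$a_tb_t\le\epsilon_t(1-\epsilon_t). \tag{3}$$

Starting from $D(i)=p_i^{(1)}$ and applying (1), (2) and (3) in turn,
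$$D(i)=p_i^{(T+1)}\,2^T\prod_t a_t\ \le\ p_i^{(T+1)}\,2^T\prod_t\sqrt{a_tb_t}\ \le\ p_i^{(T+1)}\,2^T\prod_t\sqrt{\epsilon_t(1-\epsilon_t)} .\qquad\square$$

*Remark 1.* If a round with $\epsilon_t=0$ occurs, the natural convention is to stop and let the infinite vote of $h_t$ prevail, so that $\|h_f(x)-h_t(x)\|\le\Delta$ for all $x$. The earlier $\beta$'s are positive, so $p^{(t)}$ has the same support as $D$, and $h_t$ hits every example in that support. These examples satisfy $\|h_f(x_i)-y_i\|<2\Delta$, and both sides of the bound in Theorem 1 are 0.

*Remark 2.* One may prefer to count distance exactly $\Delta$ as a hit. Replacing $<$ by $\le$ in the definition of $a_t$, the same proof applies to every example with $\|h_f(x_i)-y_i\|>2\Delta$. So Theorem 1 holds under this convention too.

*Remark 3.* The proof holds unchanged in any metric space $Y$. For $Y=\{0,1\}$ and $\Delta=1/2$, it gives the bound of [2] for ADABOOST with boolean hypotheses and $0<\epsilon_t\le1/2$.

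## 4 Comparison with earlier proofs

The proof in [1] has three parts: an induction identifying the runs of two algorithms, an argument by contradiction on weighted majorities, and the theorem of [2], whose proof must be added. None of them is used above.

The shorter route, in the manner of [3, 4, 5], runs as follows for ADABOOST-RΔ. Put $\theta_{ti}=1$ if $h_t$ hits $i$ and $\theta_{ti}=-1$ otherwise, and define the margin $M_i=\frac12\sum_t\alpha_t\theta_{ti}$.

- **(A)** Prove that $M_i>0$ forces $\|h_f(x_i)-y_i\|<2\Delta$. The hypotheses that hit $i$ carry more than half of the total vote, hence so do those voting for $h_f(x_i)$, and therefore the two sets share a member.
- **(B)** Bound the indicator of $M_i\le0$ by the exponential loss $e^{-M_i}$.
- **(C)** Rewrite the update as $p_i^{(t+1)}=p_i^{(t)}e^{-\alpha_t\theta_{ti}/2}/Z_t$, and iterate to obtain $\sum_iD(i)e^{-M_i}=\prod_tZ_t$.
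- **(D)** Substitute the value of $\alpha_t$ in $Z_t=(1-\epsilon_t)e^{-\alpha_t/2}+\epsilon_te^{\alpha_t/2}$ and simplify to $2\sqrt{\epsilon_t(1-\epsilon_t)}$.

Section 3 keeps what the two arguments have in common: one computation of a normalizing constant, one telescoping product, the maximality of $h_f$ and the triangle inequality. The rest is removed. Identity (1) does the work of (C) and (D) with the update as the algorithm states it. Inequalities (2) and (3) do the work of (A) with no margin, total vote or majority threshold. Step (B) has no counterpart.

The two arguments are related: after taking logarithms, $\prod_ta_t\le\prod_t\sqrt{\epsilon_t(1-\epsilon_t)}$ is equivalent to $M_i\le0$. The saving comes from reaching this inequality by multiplying two products, in a form that can be substituted directly into (1). This also explains the shape of the bound. The factor $2^T$ appears because each update gives probability $1/2$ to the hits and $1/2$ to the misses, and the square root is the geometric mean taken over the true and the predicted label.
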